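\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\ue}{u^{\eta}}
\newcommand{\us}{u^{\star}}
\newcommand{\res}{\mathrm{res}_{\ell.\mathrm{b.}}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Hess}{\frac{\partial^2 \ue}{\partial x_0^2}}

\title{A Short Proof of the Smoothness Bound\\ for Barrier Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

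\begin{document}
\maketitle

\begin{abstract}
Replacing the constraints of a linear Model Predictive Controller (MPC) by a log-barrier gives a smooth policy, to which guarantees from imitation learning can be applied. Pfrommer et al.\ (2024) quantified this smoothness by bounding the Hessian of the barrier solution with respect to the initial state, for a strongly convex quadratic cost and a bounded, full-dimensional constraint polytope. Their proof relies on adjugate expansions and on a lower bound for the optimality gap of self-concordant barriers.

We give a short, self-contained proof that needs neither tool. It consists of pairing the optimality condition with two feasible points and applying one elementary least-squares lemma twice. Our bound is invariant under a common rescaling of the constraints. It implies the original bound, with the same constants, whenever the constraint matrix has spectral norm at least one. This includes the row normalization implicit in the original proof, and we show that some normalization is necessary.
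\end{abstract}

\section{Introduction}\label{sec:intro}
Imitation learning replaces an expensive controller by a policy trained on its demonstrations. The resulting closed loop can be certified when the expert is stable and has a Lipschitz Jacobian~\cite{tasil}. Linear MPC with polytopic constraints generally fails the second requirement, since its control law is only piecewise affine~\cite{bemporad}. Barrier MPC~\cite{wills} restores differentiability by moving the constraints into the cost through a log-barrier of weight $\eta$.

The main theorem of Pfrommer, Padmanabhan, Ahn, Umenberger, Marcucci, Mhammedi, and Jadbabaie~\cite[Theorem 4.8]{source}, which sharpens their earlier result~\cite{earlier}, says how smooth the barrier solution $\ue$ is. Its Hessian in the initial state $x_0$ has norm $O(1/(\sqrt{\eta+D^2}-D))$ for small $\eta$, with explicit constants, where $D$ is the distance from the unconstrained minimizer to the constraint polytope in the metric of the cost.

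Their proof, the only one we know of, has two long components. The first expands a regularized inverse in adjugates of principal submatrices, through cofactor computations, an induction, and a separate treatment of singular submatrices~\cite[Appendix A]{source}. The second shows that $\ue$ stays away from the boundary of the polytope, by combining self-concordance, a theorem of Zong, Lee, and Yue~\cite{zong}, a restriction to a line, and a change of basis~\cite[Appendix B]{source}.

\paragraph{Our Contributions.}
We prove this theorem (Theorem~\ref{thm:main}) directly from the first-order optimality condition. As in \cite{source}, the cost is a strongly convex quadratic and the polytope lies between two balls. Each of the two components is replaced by an argument of a few lines.

First, the inner product of the optimality condition with $z-\ue$ is an identity for a weighted sum of the reciprocal residuals. Taking $z$ to be the constrained optimum, and then the center of the inner ball, bounds this sum (Lemma~\ref{lem:residual}). Second, the first and second derivatives of $\ue$ solve the same penalized least-squares problem with different data. The minimizer under a quadratic penalty lies between the minimizer that ignores the penalty and the one that enforces it exactly. Applying this to one penalty at a time (Lemma~\ref{lem:hull}) produces both of the problem-dependent constants $L$ and $C$ in the theorem.

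Our bound carries an additional factor $1/\|G\|$, where $G$ is the constraint matrix, so it gives the inequality of \cite{source} whenever $\|G\|\ge1$. This is weaker than the row normalization on which the proof in \cite{source} implicitly relies. With no normalization at all, the inequality printed there is false (Section~\ref{sec:main}). The same estimates also recover the tradeoff between error and smoothness along one direction when $D>0$ (Corollary~\ref{cor:tradeoff}).

Both lemmas have classical roots. Lemma~\ref{lem:residual} combines the duality-gap computation for the central path~\cite[Section 11.2]{boyd} with the bound on Lagrange multipliers given by a Slater point (see, e.g., \cite{nedic}). A related primal-dual estimate for linear programs appears in \cite[Lemma 1.2]{allamigeon}. The statement of Lemma~\ref{lem:hull} is known. It is the regularized form of the theorem that weighted least-squares solutions are convex combinations of basic solutions~\cite{dikin,bental}; see \cite{forsgren} for uses of that theorem in interior methods, and \cite{mutny,derezinski} and \cite[Lemma 4.6]{source} for regularized versions with determinantal weights. Our proof of it is a geometric reading of the rank-one least-squares update, arranged as a deletion--contraction recursion. The plan of combining a convex-hull property with a residual bound is due to \cite{earlier,source}. Our contribution is to carry it out by these elementary means with no loss in the constants.

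\section{Problem Setup and Background}\label{sec:setup}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\calB(z,r)$ for a closed Euclidean ball, and $[k]$ for $\{1,\dots,k\}$, with $[0]=\emptyset$. The derivative with respect to $x_0$ in direction $y$ is $\partial_y$. The spectral norm of the tensor $\partial^2u/\partial x_0^2$ is the maximum of $\|\partial_{y'}\partial_y u\|$ over unit vectors $y,y'$.

After the dynamics are eliminated, linear MPC with a quadratic cost and polytopic constraints becomes the following quadratic program in the input sequence $u\in\R^n$~\cite{bemporad}:
\begin{equation}\label{eq:qp}
\text{minimize}\quad \tfrac12u^\top Hu-x_0^\top Fu
\qquad\text{subject to}\quad \phi(x_0,u):=Px_0+w-Gu\ge0.
\end{equation}
There are $m$ constraints, and the rows of $G$ and $P$ are $g_i^\top$ and $p_i^\top$. The matrix $H$ is symmetric positive definite, with extreme eigenvalues $\lmin,\lmax$ and condition number $\kappa:=\lmax/\lmin$. We set $\langle z,z'\rangle_H:=z^\top Hz'$ and $\|z\|_H^2:=\langle z,z\rangle_H$. No further structure of the data is used.

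Let $\calK$ be the feasible polytope of \eqref{eq:qp} and $\us$ its solution, and define
\[
K_0:=H^{-1}F^\top,\qquad v:=K_0x_0,\qquad D:=\|\us-v\|_H .
\]
Up to a term independent of $u$, the cost in \eqref{eq:qp} is $\frac12\|u-v\|_H^2$.

\begin{assumption}\label{ass:balls}
At the state $x_0$, some $u$ satisfies $\phi(x_0,u)>0$, and $\calB(\bar u,r)\subseteq\calK\subseteq\calB(0,R)$ for some point $\bar u$ and radii $0<r\le R$.
\end{assumption}
The first condition says only that the barrier is finite somewhere. The second is \cite[Assumption 2.1]{source}.

\subsection{The Gains of Explicit MPC}
Let $S$ be the family of sets $\sigma\subseteq[m]$, including $\emptyset$, for which the vectors $(g_i)_{i\in\sigma}$ are linearly independent. Equivalently, the principal submatrix of $GH^{-1}G^\top$ indexed by $\sigma$ has positive determinant. Write $(GH^{-1}G^\top)_\sigma^{-1}$ for the inverse of this submatrix, padded with zeros to size $m\times m$, and define
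\[
N_\sigma:=H^{-1}G^\top(GH^{-1}G^\top)^{-1}_\sigma,\qquad K_\sigma:=K_0+N_\sigma(P-GK_0).
\]
The matrix $K_\sigma$ is the gain of explicit MPC for the active set $\sigma$. The two constants of \cite{source} are
\begin{equation}\label{eq:LC}
L:=\max_{\sigma\in S}\|K_\sigma\|,\qquad C:=2\max_{\sigma\in S}\|N_\sigma\|.
\end{equation}
We use $N_\sigma$ only through the standard formula for projection onto an affine subspace.

\begin{fact}\label{fact:proj}
For $\sigma\in S$, $c\in\R^n$, and $b\in\R^m$, the minimizer of $\|\xi-c\|_H$ over $E_\sigma:=\{\xi: g_i^\top\xi=b_i\text{ for all }i\in\sigma\}$ is $\xi=c+N_\sigma(b-Gc)$.
\end{fact}
Indeed, this point lies in $E_\sigma$, and $H(\xi-c)$ lies in the span of $(g_i)_{i\in\sigma}$.

\section{Our Approach to the Smoothness of Barrier MPC}\label{sec:barrier}
We now define the controller and record the equation on which the proof rests.

\begin{problem}[Barrier MPC]\label{prob:barrier}
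Given $\eta>0$ and a fixed vector $d\in\R^n$, let $\ue=\ue(x_0)$ minimize
\[
\tfrac12u^\top Hu-x_0^\top Fu+\eta\,d^\top u-\eta\sum_{i=1}^m\log\phi_i(x_0,u)
\]
over $\{u:\phi(x_0,u)>0\}$.
\end{problem}
In \cite{source}, $d=-\sum_ig_i/w_i$, which makes $\ue(0)=0$. Our results hold for every $d$.

Under Assumption~\ref{ass:balls}, the objective is strictly convex on a bounded open set and tends to infinity at its boundary. Hence $\ue$ exists and, with the abbreviation $\phi_i:=\phi_i(x_0,\ue(x_0))>0$, is characterized by
\begin{equation}\label{eq:opt}
H(\ue-K_0x_0)+\eta d+\eta\sum_{i=1}^m\frac{g_i}{\phi_i}=0.
\end{equation}
The Jacobian of the left side with respect to $\ue$ is $H+\eta\sum_ig_ig_i^\top/\phi_i^2\succ0$. By the implicit function theorem, $\ue$ is infinitely differentiable near $x_0$.

\subsection{Error and Residual Bounds for Barrier MPC}
Our first lemma shows that $\ue$ is close to $\us$, but not too close to the boundary of $\calK$. Both claims come from one identity.

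\begin{lemma}\label{lem:residual}
Suppose Assumption~\ref{ass:balls} holds, and let $\mu:=m+2R\|d\|$ and $\delta:=\ue-\us$. Then:
\begin{enumerate}[(i)]
\item $\|\delta\|_H^2\le\|\delta\|_H^2+\langle\us-v,\delta\rangle_H\le\eta\mu$;
\item $\displaystyle\sum_{i=1}^m\frac{\|g_i\|}{\phi_i}\le\Gamma:=\frac{\mu}{r}+\frac{2R\sqrt{\lmax}}{r}\cdot\frac{D+\sqrt{\eta\mu}}{\eta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $z\in\calK$, take the inner product of \eqref{eq:opt} with $z-\ue$. Since $g_i^\top(z-\ue)=\phi_i-\phi_i(x_0,z)$ and $\|z-\ue\|\le2R$, we get
\begin{equation}\label{eq:test}
\begin{aligned}
0\le\eta\sum_{i=1}^m\frac{\phi_i(x_0,z)}{\phi_i}
&=\eta m+\eta\,d^\top(z-\ue)+\langle\ue-v,z-\ue\rangle_H\\
&\le\eta\mu+\langle\ue-v,z-\ue\rangle_H .
\end{aligned}
\end{equation}
The choice $z=\us$ gives the second inequality in (i). The first is the optimality condition $\langle\us-v,\ue-\us\rangle_H\ge0$ for $\us$.

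Now choose $z=\bar u$. Because $\calB(\bar u,r)\subseteq\calK$, we have $\phi_i(x_0,\bar u)\ge r\|g_i\|$. Also $\|\bar u-\ue\|_H\le2R\sqrt{\lmax}$, and $\|\ue-v\|_H\le D+\sqrt{\eta\mu}$ by (i). Applying Cauchy--Schwarz in \eqref{eq:test} and dividing by $\eta r$ gives (ii).
\end{proof}

\subsection{First-Derivative Bound for Barrier MPC}
Both derivatives of $\ue$ will satisfy a linear system of the following form. The lemma confines the solution to a set that does not depend on the weights.

\begin{lemma}\label{lem:hull}
Let $\omega_1,\dots,\omega_m>0$, $c\in\R^n$, and $b\in\R^m$. If
\begin{equation}\label{eq:ls}
H(z-c)+\sum_{i=1}^m\omega_i\,g_i\,(g_i^\top z-b_i)=0,
\end{equation}
then $z$ is a convex combination of the points $c+N_\sigma(b-Gc)$, $\sigma\in S$.
\end{lemma}
\begin{proof}
Let $\ell_i(\xi):=g_i^\top\xi-b_i$. For $0\le k\le m$ and $\sigma\in S$ with $\sigma\subseteq[k]$, let $z_{k,\sigma}$ minimize
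\[
f_k(\xi):=\|\xi-c\|_H^2+\sum_{i>k}\omega_i\ell_i(\xi)^2\qquad\text{over }\xi\in E_\sigma .
\]
Then $z=z_{0,\emptyset}$ by \eqref{eq:ls}, and $z_{m,\sigma}=c+N_\sigma(b-Gc)$ by Fact~\ref{fact:proj}. So it suffices to write each $z_{k-1,\sigma}$ as a convex combination of points $z_{k,\sigma'}$. Note that $f_{k-1}=f_k+\omega_k\ell_k^2$.

If $\ell_k$ is constant on $E_\sigma$, then $z_{k-1,\sigma}=z_{k,\sigma}$. Otherwise $g_k$ is outside the span of $(g_i)_{i\in\sigma}$, so $\sigma\cup\{k\}\in S$. As $f_k$ is a strictly convex quadratic, $E_\sigma$ has affine coordinates $t$ in which $f_k=\|t\|^2+\text{const}$. After a rotation, also $\omega_k\ell_k^2=\gamma(t_1-\beta)^2$ for some $\gamma>0$ and $\beta\in\R$. In these coordinates,
\[
z_{k,\sigma}=0,\qquad z_{k,\sigma\cup\{k\}}=(\beta,0,\dots,0),\qquad z_{k-1,\sigma}=\frac{\gamma}{1+\gamma}\,(\beta,0,\dots,0),
\]
and the third point lies between the first two.
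\end{proof}

As a first application, we recover \cite[Corollary 4.7]{source}.

\begin{corollary}\label{cor:first}
Under Assumption~\ref{ass:balls}, $\|\partial_y\ue\|\le L$ for every unit vector $y$.
\end{corollary}
\begin{proof}
Differentiating \eqref{eq:opt} in direction $y$ gives
\begin{equation}\label{eq:first}
H(\partial_y\ue-K_0y)-\eta\sum_{i=1}^m g_i\frac{\partial_y\phi_i}{\phi_i^2}=0,
\qquad\text{where}\quad\partial_y\phi_i=p_i^\top y-g_i^\top\partial_y\ue .
\end{equation}
This is \eqref{eq:ls} with $\omega_i=\eta/\phi_i^2$, $c=K_0y$, and $b=Py$. By Lemma~\ref{lem:hull}, $\partial_y\ue$ is a convex combination of the vectors $K_\sigma y$.
\end{proof}

\subsection{Main Result: Hessian Bound for Barrier MPC}\label{sec:main}
The theorem follows by differentiating once more and reusing Lemma~\ref{lem:hull}. Two scalar inequalities, checked in Appendix~\ref{app:constants}, put the constants in the form used by \cite{source}.

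\begin{theorem}[{cf.\ \cite[Theorem 4.8]{source}}]\label{thm:main}
Consider Problem~\ref{prob:barrier} under Assumption~\ref{ass:balls}, with the following quantities:
\begin{enumerate}[(i)]
\item $L$ and $C$ from \eqref{eq:LC}, and $\Gamma$ from Lemma~\ref{lem:residual};
\item $\nu:=20(m+R^2\|d\|^2)$ and
\[
\res:=\frac{\lmin}{\lmax}\cdot\frac rR\cdot\min\left\{\frac{\sqrt{\eta+D^2}-D}{\sqrt{\nu\lmin}},\ \frac{r}{2\nu+4\sqrt\nu}\right\}.
\]
\end{enumerate}
Then, for every $\eta>0$,
\begin{equation}\label{eq:main}
\left\|\Hess\right\|\le\frac{C\,\Gamma}{\|G\|}\,(\|P\|+\|G\|L)^2
\qquad\text{and}\qquad\Gamma\le\frac1{\res}.
\end{equation}
In particular, if $\|G\|\ge1$ (for example, if some row of $G$ has unit norm), then
\begin{equation}\label{eq:original}
\left\|\Hess\right\|\le\frac{C}{\res}\,(\|P\|+\|G\|L)^2 .
\end{equation}
\end{theorem}
\begin{proof}
Note that $G\ne0$ because $\calK$ is bounded. Fix unit vectors $y,y'$ and let $z:=\partial_{y'}\partial_y\ue$, so that $\partial_{y'}\partial_y\phi_i=-g_i^\top z$. Differentiating \eqref{eq:first} in direction $y'$ gives
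\[
Hz+\sum_{i=1}^m\frac{\eta}{\phi_i^2}\,g_i\,(g_i^\top z-b_i)=0,
\qquad\text{where}\quad b_i:=-\frac{2\,(\partial_y\phi_i)(\partial_{y'}\phi_i)}{\phi_i}.
\]
If $g_i=0$, the $i$th term vanishes for any $b_i$, and we set $b_i:=0$ instead. This is \eqref{eq:ls} with $c=0$, so $z$ is a convex combination of the vectors $N_\sigma b$, and $\|z\|\le\frac C2\|b\|\le\frac C2\sum_i|b_i|$. By Corollary~\ref{cor:first}, both $|\partial_y\phi_i|$ and $|\partial_{y'}\phi_i|$ are at most $\|p_i\|+\|g_i\|L$. Therefore
\[
\|z\|\le C\sum_{i:\,g_i\ne0}\frac{(\|p_i\|+\|g_i\|L)^2}{\phi_i}
\le\frac{C}{\|G\|}\,(\|P\|+\|G\|L)^2\sum_{i=1}^m\frac{\|g_i\|}{\phi_i},
\]
where the second step is Lemma~\ref{lem:rows}. The last sum is at most $\Gamma$ by Lemma~\ref{lem:residual}, and $\Gamma\le1/\res$ by Lemma~\ref{lem:compare}.
\end{proof}

When the rows of $G$ have unit norm, \eqref{eq:original} does not even need Lemma~\ref{lem:rows}, since $\|p_i\|\le\|P\|$ and $\|g_i\|\le\|G\|$ suffice. The direct argument also improves the constants. For fixed $D>0$ and $\eta\to0$, the leading term of $\Gamma$ is $2R\sqrt{\lmax}\,D/(r\eta)$, which is smaller than that of $1/\res$ by the factor $\sqrt{\kappa\nu}$.

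\paragraph{A normalization is necessary.}
Inequality \eqref{eq:original} is printed in \cite{source} with no condition on $G$. However, its proof there uses a lower bound on the distance from $\ue$ to the boundary as a lower bound on each $\phi_i$. This presumes rows of norm at least one, and unit rows are assumed explicitly in \cite[Theorem B.7]{source}.

To see that some condition is needed, multiply $(G,P,w)$ by $s>0$. This leaves $\calK$, $d$, $\ue$, $L$, and $\res$ unchanged and divides $C$ by $s$. The right side of \eqref{eq:original} is thus multiplied by $s$, while the left side is fixed. So \eqref{eq:original} fails for small $s$ wherever the Hessian is nonzero. For example, with $H=F=1$, $d=0$, and the constraints $|u|\le1$, equation \eqref{eq:opt} reads $x_0=\ue+2\eta\ue/(1-(\ue)^2)$, and $\ue$ is not affine. The bound \eqref{eq:main} is unchanged by this rescaling.

\subsection{Error-to-Smoothness Tradeoff for Barrier MPC}
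In \cite{source}, the Hessian bound is paired with an error bound to show that barrier MPC is an optimal smoother along one direction: the Hessian is $O(1/\epsilon)$, where $\epsilon$ is the error in that direction. This too follows from Lemma~\ref{lem:residual}.

\begin{corollary}\label{cor:tradeoff}
Suppose Assumption~\ref{ass:balls} holds and $D>0$. Let $a:=H(\us-v)/\|H(\us-v)\|$ and $\epsilon:=a^\top(\ue-\us)$. Then, for every $\eta>0$,
\[
\frac1\Gamma\le\epsilon\le\frac{\sqrt{D^2+4\eta\mu}-D}{2\sqrt{\lmin}}
\qquad\text{and}\qquad
\left\|\Hess\right\|\le\frac1\epsilon\cdot\frac{6\mu\sqrt\kappa\,R}{r}\cdot\frac{C(\|P\|+\|G\|L)^2}{\|G\|}.
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:residual}(ii), $\phi_i\ge\|g_i\|/\Gamma$ for all $i$, so $\ue-a/\Gamma\in\calK$. Optimality of $\us$ gives $a^\top(z-\us)\ge0$ for all $z\in\calK$, and hence $\epsilon\ge1/\Gamma$.

Next, $s:=\langle\us-v,\delta\rangle_H/D$ lies in $[0,\|\delta\|_H]$, so Lemma~\ref{lem:residual}(i) gives $s^2+Ds\le\eta\mu$. Since $\|H(\us-v)\|\ge\sqrt{\lmin}\,D$, we get
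\[
\sqrt{\lmin}\,\epsilon\le s\le\frac{\sqrt{D^2+4\eta\mu}-D}{2}\le\frac{2\eta\mu}{D+\sqrt{\eta\mu}}.
\]
Using this on the second term of $\Gamma$, and $\epsilon\le2R$ on the first, yields $\epsilon\Gamma\le(2+4\sqrt\kappa)\mu R/r$. The last claim now follows from \eqref{eq:main}.
\end{proof}
The upper bound on $\epsilon$ is that of \cite[Lemma 4.4]{source} with $\mu$ in place of $m$. The difference accounts for the linear term $\eta\,d^\top u$ and vanishes when $d=0$.

\section{Discussion}
The Hessian bound for barrier MPC reduces to two facts. A Slater point controls the reciprocal residuals, and a penalized least-squares solution is an average of equality-constrained ones. Since $L$, $C$, and $\res$ are those of \cite{source}, Theorem~\ref{thm:main} can replace the original bound in the imitation learning analysis there.

Lemma~\ref{lem:residual} uses the explicit form of the log-barrier. We do not reprove the residual bound for general self-concordant barriers in \cite[Theorem B.13]{source}, which the Hessian bound turns out not to need. The constants $L$ and $C$ are still maxima over all independent sets of constraints, and it would be useful to know when a smaller family suffices.

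\appendix
\section{Technical Results on the Constants}\label{app:constants}
We verify the two scalar inequalities used in Theorem~\ref{thm:main}, in the notation and under the assumptions of that theorem. The first handles rows of unequal length.

\begin{lemma}\label{lem:rows}
If $g_i\ne0$, then $(\|p_i\|+\|g_i\|L)^2\le\dfrac{\|g_i\|}{\|G\|}\,(\|P\|+\|G\|L)^2$.
\end{lemma}
\begin{proof}
We have $\{i\}\in S$, and Fact~\ref{fact:proj} with $c=K_0y$ and $b=Py$ shows that $g_i^\top K_{\{i\}}y=p_i^\top y$ for all $y$. Hence $\|p_i\|\le\|g_i\|L$. With $t:=\|g_i\|/\|G\|\in(0,1]$, $\alpha:=\|p_i\|$, and $\beta:=\|G\|L$, this says $\alpha\le t\beta$. Therefore
\[
t(\alpha+\beta)^2-(\alpha+t\beta)^2=(1-t)(t\beta^2-\alpha^2)\ge0,
\]
and the claim follows from $\alpha\le\|P\|$.
\end{proof}

The second compares our residual bound with that of \cite{source}.

\begin{lemma}\label{lem:compare}
We have $\Gamma\le1/\res$.
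\end{lemma}
\begin{proof}
Write $1/\res=\max\{A_1,A_2\}$, where
\[
A_1:=\frac{\kappa R}{r}\sqrt{\nu\lmin}\cdot\frac{D+\sqrt{\eta+D^2}}{\eta},\qquad
A_2:=\frac{\kappa R}{r}\cdot\frac{2\nu+4\sqrt\nu}{r}\ge\frac{2\nu}{r}.
\]
Since $m\ge1$, we have $1\le\mu\le m+1+R^2\|d\|^2\le\nu/10$. So the first term of $\Gamma$ is at most $A_2/20$. Moreover, $\sqrt{\lmax}\le\kappa\sqrt{\lmin}$ and $D+\sqrt{\eta\mu}\le\sqrt{\nu/10}\,(D+\sqrt{\eta+D^2})$, so the second term is at most $2A_1/\sqrt{10}$. Finally, $1/20+2/\sqrt{10}<1$.
\end{proof}

\end{document}
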